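# Sublinear-Time Sparse Linear Regression with Tight Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear regression asks for the best fit to a response in $\mathbb R^n$ using at most $k$ of $d$ columns. A recent local search algorithm approximates the optimal residual within $14/\rho$ in $O(nd+nk^2)$ time, where $\rho$ is the response-orthogonal regularity. We propose *Multiscale Sampled Pursuit* (MSP). On a normalized design and for every fixed $\epsilon>0$, it achieves the factor $(\sqrt{1+\rho^2}+\epsilon)/\rho$ in $O((n+d)k)$ time. This is sublinear in the input size whenever $k=o(\min\{n,d\})$. For $2\le\alpha\le\sqrt k$, MSP achieves the factor $\alpha/\rho$ in $O(nk/\alpha^2+dk/\alpha^4)$ time. Under mild conditions on the parameters, we prove an unconditional lower bound that matches both terms up to a constant. We also show that, for $\rho<1/\sqrt2$, the factor $\sqrt{1+\rho^2}/\rho$ is the exact threshold for algorithms whose running time is linear in $n+d$ at each fixed sparsity.

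## 1 Introduction

Selecting a few features that explain a response is a basic task in high-dimensional data analysis. The desired model is often much smaller than both the number of features and the number of observations. We study how much of the design matrix must be examined to find such a model.

**Sparse Linear Regression Problem.** The input is a design $A\in\mathbb R^{n\times d}$, a nonzero response $b\in\mathbb R^n$, and a budget $1\le k\le\min\{n,d\}$. The optimal residual is $f^\star=\min_{\|x\|_0\le k}\|Ax-b\|_2$. An $R$-approximation is a set of at most $k$ columns whose least-squares residual is at most $Rf^\star$.

The problem is NP-hard (Natarajan, 1995), and no finite factor is achievable on all instances under standard assumptions (Price et al., 2022). Anonymous (2026) obtained an instance-dependent factor by introducing the response-orthogonal regularity $\rho\in(0,1]$. Their algorithm SRE-LS returns a $14/\rho$ approximation with probability $1-\delta$ in $O((nd+nk^2)\log(1/\delta))$ time. They also ruled out a factor $o(1/\rho)$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This determines the order of the best factor, but not the time needed to reach it.

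The closest work on running time is that of Clarkson et al. (2012). Given $d$ points in the unit ball of $\mathbb R^n$, their algorithm finds a convex combination whose norm is within $\eta$ of the minimum in $O(\eta^{-2}(n+d)\log d)$ time. They do not treat our problem, but their result has a consequence for it. If the $\ell_1$ norm of an optimal solution is supplied, one can take $\eta=\alpha/\sqrt k$ and sparsify by Maurey's method (Pisier, 1981). This gives an $O(\alpha/\rho)$ approximation in $O((n+d)k\alpha^{-2}\log d)$ time, which we use as a second baseline.

Both baselines do avoidable work. SRE-LS samples candidate columns but reads each candidate completely. The method of Clarkson et al. samples rows but updates every column in every iteration. Sampling in both directions is delicate, because a small group of candidates may contain only one useful column, whose correlation with the residual is near the noise level. In addition, the available progress may be concentrated on a few columns, which small groups usually miss.

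### 1.1 Our Contributions

MSP is a greedy method that samples both columns and rows. It varies the group size and the estimation accuracy together, so that every round obeys the same time bound. It needs neither $\rho$ nor the norm of an optimal solution. Let $\Lambda=\max\{2,\lceil\ln(1/\delta)\rceil\}$. Our results are as follows (see Table 1).

- For a normalized design and $0<\epsilon\le\sqrt k$, MSP selects $k$ columns and achieves the factor $(\sqrt{1+\rho^2}+\epsilon)/\rho$ with probability $1-\delta$ in time
$$O\big((n+d/\epsilon^2)(k/\epsilon^2+\Lambda\log\Lambda)\big).$$
For fixed $\epsilon$, time $O((n+d)k)$ already gives failure probability $e^{-\Omega(k/\log(2k))}$.
- An $\alpha/\rho$ approximation requires $\Omega(nk/\alpha^2+dk/\alpha^4)$ entry queries. Thus MSP gives the optimal trade-off between time and approximation, with no logarithmic gap.
- A fixed factor below $1/\rho$ requires $\Omega(nd)$ queries. For $\rho<1/\sqrt2$, a fixed factor below $\sqrt{1+\rho^2}/\rho$ requires $\Omega(nd/k^2)$ queries, so it cannot be achieved in time $h(k)(n+d)$ for any function $h$.

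**Remark 1.1.** The sublinear bounds apply to the normalized design whenever the column norms are known. If they are unknown, we compute them in one pass, and the total time is $O(nd)$ for fixed $\epsilon$ and $\delta$. This removes the $nk^2$ term of SRE-LS, and Theorem 3.8(d) shows that it is optimal in that model.

**Table 1:** Guarantees with at most $k$ columns, constant success probability, fixed $\epsilon$, and $2\le\alpha\le\sqrt k$. Theorem 3.8 states the parameter ranges of the lower bounds.

| Method | Factor | Time or queries | Conditions |
|---|---|---|---|
| SRE-LS (Anonymous, 2026) | $14/\rho$ | $O(nd+nk^2)$ | – |
| Clarkson et al. (2012) with sparsification | $O(\alpha/\rho)$ | $O((n+d)k\alpha^{-2}\log d)$ | Normalized, $\lVert x^\star\rVert_1$ known |
| **MSP** | $(\sqrt{1+\rho^2}+\epsilon)/\rho$ | $O((n+d)k)$ | Normalized |
| **MSP** | $\alpha/\rho$ | $O(nk/\alpha^2+dk/\alpha^4)$ | Normalized |
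| **MSP** | $(\sqrt{1+\rho^2}+\epsilon)/\rho$ | $O(nd)$ | – |
| Lower bound | $\alpha/\rho$ | $\Omega(nk/\alpha^2+dk/\alpha^4)$ | Normalized |
| Lower bound | below $\sqrt{1+\rho^2}/\rho$ | $\Omega(nd/k^2)$ | Normalized |
| Lower bound | below $1/\rho$ | $\Omega(nd)$ | Normalized |
| Lower bound | any fixed factor | $\Omega(nd)$ | Unknown norms |

### 1.2 Other Related Work

Greedy and local search methods approximate the explained variance under spectral or weak submodularity conditions (Das & Kempe, 2011; Fujii, 2020). Sampling about $d/k$ candidates per round originates in stochastic greedy (Mirzasoleiman et al., 2015), and Khanna et al. (2017) applied it to regression. A separate line allows more than $k$ columns (Axiotis & Sviridenko, 2021), for which Lin et al. (2026) proved a conditional lower bound.

Several components of MSP are known. The update is a damped form of the rescaled greedy step of Petrova (2016). Representing a squared $\ell_1$ penalty by one extra row appears in Foucart & Koslicki (2014). We estimate correlations by $\ell_2$ sampling, as in Clarkson et al. (2012), and compare them by median elimination (Even-Dar et al., 2006). Bandit methods were used to select columns by Rakotomamonjy et al. (2015) and Liu et al. (2019). Our rounding is a stratified, derandomized form of Maurey's method.

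Clarkson et al. (2012) proved query lower bounds for classification and enclosing balls by hiding individual entries, and Chen & de Wolf (2021) proved query lower bounds for Lasso. We also hide entries. Our instances must in addition have a prescribed regularity and remain hard for large multiplicative factors.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm, $e_i$ for a standard basis vector, and $\operatorname{nnz}$ for the number of nonzero entries. Arithmetic operations, random numbers, and access to one matrix entry have unit cost.

Let $U=[u_1,\dots,u_d]\ne0$ satisfy $\|u_j\|\le1$. The main case is the column normalization of $A$, which has the same residual as $A$ on every support. Write $f(U,b,S)=\min_w\|U_Sw-b\|$, and let $P_b^\perp$ be the orthogonal projection onto $b^\perp$. The *response-orthogonal regularity* of Anonymous (2026) is
$$\bar\rho_k(U,b)=\min\{\sigma_{\min}(P_b^\perp U_S):1\le|S|\le k,\ \operatorname{rank}(U_S)=|S|\}\le1.$$

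For $\rho=\bar\rho_k(U,b)$, we use their observation that an optimal solution $x^\star$ supported on independent columns satisfies
$$\rho\|x^\star\|\le\|P_b^\perp Ux^\star\|=\|P_b^\perp(Ux^\star-b)\|\le f^\star.\tag{1}$$

## 3 Sampled Pursuit for Sparse Linear Regression

This section presents MSP, its guarantee, and the lower bounds. Omitted proofs appear in Appendices A and B.

### 3.1 Algorithm Overview

We add one coordinate to the problem. Define the response $\tilde b=(b,0)$ and the *atoms*
$$a_{j,\sigma}=(\sigma u_j,\ k^{-1/2}),\qquad j\in[d],\ \sigma\in\{-1,1\}.$$
Every atom has squared norm at most $2$. A vector $y\in\mathbb R^d$ corresponds to the nonnegative combination $\tilde y=\sum_{j:y_j\ne0}|y_j|a_{j,\operatorname{sign}(y_j)}$, whose error is
$$F(y)=\|\tilde b-\tilde y\|=\sqrt{\|Uy-b\|^2+\|y\|_1^2/k}.$$
The extra coordinate pays in advance for reducing any combination to $k$ columns.

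MSP maintains a nonnegative combination $z$ of atoms and its residual $r=\tilde b-z$. The *score* of column $j$ is
$$c_j=\max\{0,\langle a_{j,1},r\rangle,\langle a_{j,-1},r\rangle\}/\|r\|.$$
A round at scale $v$ looks for a column with $c_j^2\ge v$. It samples about $vd/\epsilon^2$ candidates and spends $O(1/v)$ queries per candidate on average. The base scale $v_0$ gives progress in expectation. The other scales find rare columns with large scores, which makes the failure probability exponentially small.

> **Algorithm 1: Multiscale Sampled Pursuit (MSP)**
>
> **Input:** $U,b,k$, an accuracy $0<\epsilon\le\sqrt k$, and $\delta\in(0,1)$.
>
> **Output:** A support $S$ of size $k$ and a vector $x$ supported in $S$.
>
> 1. Set $\ell=1+\lceil\log_2\Lambda\rceil$, $m=\lceil k/\epsilon^2\rceil+\ell\Lambda$, $v_0=\epsilon^2/(2k)$, and $\mathcal V=\{1,2^{-1},\dots,2^{-(\ell-1)}\}$. Initialize $z=0$ and $r=\tilde b$.
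> 2. Repeat $768m$ times:
>    - With probability $1/2$ set $v=v_0$. Otherwise draw $v$ uniformly from $\mathcal V$.
>    - Draw a list $B$ of $\lceil2vd/\epsilon^2\rceil$ independent uniform columns.
>    - Select $j\in B$ by Lemma 3.1 with $\tau=\sqrt v/2$.
>    - Read $u_j$, and let $a$ be its atom with the larger value of $\langle a,r\rangle$.
>    - If $\langle a,r\rangle>0$, set $z'=z+\frac12\langle a,r\rangle a$, then $z=\dfrac{\langle\tilde b,z'\rangle}{\|z'\|^2}z'$ and $r=\tilde b-z$.
> 3. Convert $z$ to a $k$-sparse vector $x$ by Lemma 3.3, and pad its support to size $k$.

### 3.2 Column Selection and Support Reduction

The first lemma finds a nearly best candidate without estimating all scores accurately. This avoids a logarithmic factor in the group size.

**Lemma 3.1.** *Given $r\ne0$, a nonempty list $B$, and $0<\tau\le1$, one can select $j\in B$ in $O(n+(|B|-1)/\tau^2)$ time such that $c_j\ge\max_{i\in B}c_i-\tau$ with probability at least $1/2$.*

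The selected column is read completely before it is used, so a poor selection cannot increase the residual.

**Lemma 3.2.** *Throughout Algorithm 1, $z$ is a nonnegative combination of atoms, $\langle r,z\rangle=0$, and $0<\|r\|\le\|b\|$. A round that selects $j$ multiplies $\|r\|^2$ by at most $1-c_j^2/2$. Moreover, every $y\in\mathbb R^d$ satisfies*
$$\|r\|-F(y)\le\sum_j|y_j|c_j.\tag{2}$$

The final combination may use more than $k$ columns. The next lemma restores the budget without exceeding the lifted residual.

**Lemma 3.3.** *Given a nonnegative combination $z$ of $s$ atoms, one can deterministically compute, in $O(n(s+1))$ time, a $k$-sparse $x$ with $\|Ux-b\|\le\|\tilde b-z\|$.*

### 3.3 Analysis of Sampled Steps and Residual Approximation

Fix a nonzero $k$-sparse comparison vector $y$, and let $D=\|r\|-F(y)$. Call a state *active* if $D>\epsilon\|y\|$. In an active state, define the potential
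$$\phi=\epsilon^2\|y\|^2/D^2\in(0,1).$$
By (2) and Cauchy–Schwarz, the weights $q_j=\phi c_j^2$ satisfy
$$\sum_{j\in\operatorname{supp}(y)}q_j\ge\epsilon^2.\tag{3}$$

As long as the state remains active, selecting $j$ increases $\phi$ by at least $q_j/2$. The main step is to show that the expected progress remains large even after it is truncated at $1/\Lambda$.

**Lemma 3.4.** *Conditional on any history ending in an active state, the next selected column $j$ satisfies*
$$\mathbb E\min\{q_j,1/\Lambda\}\ge\frac1{128m}.$$

Since $\phi<1$ in every active state, an exponential moment bound gives the following comparison. It makes no regularity assumption.

**Lemma 3.5.** *For every fixed $k$-sparse $y$, with probability at least $1-\delta$, the output of MSP satisfies*
$$\|Ux-b\|\le\sqrt{\|Uy-b\|^2+\|y\|_1^2/k}+\epsilon\|y\|.$$

**Theorem 3.6.** *Let $\|u_j\|\le1$ for all $j$, let $\rho=\bar\rho_k(U,b)>0$, and let $0<\epsilon\le\sqrt k$. MSP returns a support $S$ of size $k$ and a vector $x$ supported in $S$ such that, with probability at least $1-\delta$,*
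$$f(U,b,S)\le\|Ux-b\|\le\frac{\sqrt{1+\rho^2}+\epsilon}{\rho}\,f^\star.$$
*Its worst-case running time is*
$$O\!\left(\Big(n+\frac d{\epsilon^2}\Big)\Big(\frac k{\epsilon^2}+\Lambda\log\Lambda\Big)\right).$$
*In particular, for constant $\delta$ and $2\le\alpha\le\sqrt k$, it achieves the factor $\alpha/\rho$ in $O(nk/\alpha^2+dk/\alpha^4)$ time.*

*Proof.* Apply Lemma 3.5 with $y=x^\star$. By (1), we have $\|x^\star\|_1/\sqrt k\le\|x^\star\|\le f^\star/\rho$, which gives the factor.

In every round, $v\le1$, $|B|-1\le2vd/\epsilon^2$, and $\tau^2=v/4$. Sampling and selection therefore cost $O(n+d/\epsilon^2)$. The update costs $O(n)$ when the atom weights are stored with a common scale factor. There are $O(m)$ rounds, and rounding and padding cost $O(nm)$. For the last statement, take $\epsilon=\alpha/4$ and use $\sqrt2+\alpha/4\le\alpha$. ∎

For fixed $\epsilon$, one can instead run MSP $O(\Lambda)$ times with constant failure probability and keep the smallest residual. This takes $O((n+d)k\Lambda)$ time, which is within the bound of SRE-LS for every $\delta\le1/2$.

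**Corollary 3.7.** *Fix $\epsilon\in(0,1]$. For a design $A$ with unknown column norms, the factor of Theorem 3.6, with $\rho$ taken for the normalized design, is achieved with probability $1-\delta$ in $O(nd+(n+d)\Lambda\log\Lambda)$ time. If the columns are stored as lists of nonzero entries, it is achieved in expected time $O((\operatorname{nnz}(A)+n+d)\Lambda)$.*

### 3.4 Query Hardness of Approximation

Our lower bounds count only the entries of the design that are read. The algorithm may be adaptive and computationally unbounded. It receives $b$ and $\rho$ for free and only has to output a support.

**Theorem 3.8.** *Let $R\ge1$ and $\rho>0$. Suppose an algorithm reads at most $Q$ entries and returns an $R$-approximation with probability at least $2/3$ on every $n\times d$ instance with unit columns and $\bar\rho_k(U,b)\ge\rho$.*

*(a) There is an absolute constant $C$ with the following property. If $\rho\le1/\sqrt2$, $R=\alpha/\rho$ with $\alpha\ge1$, $k\ge C\alpha^2$, $n\ge Ck$, and $d\ge C\alpha^2k$, then*
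$$Q\ge\frac1C\Big(\frac{nk}{\alpha^2}+\frac{dk}{\alpha^4}\Big).$$

*In the remaining statements, $C$ depends only on $\rho$ and $R$.*

*(b) If $R<1/\rho$, $k\ge C$, and $n,d\ge Ck$, then $Q\ge nd/C$.*

*(c) If $\rho<1/\sqrt2$, $R<\sqrt{1+\rho^2}/\rho$, $k\ge C$, $n\ge Ck$, and $d\ge Ck^2$, then $Q\ge nd/(Ck^2)$.*

*(d) If $\rho\le1/\sqrt2$ and the algorithm must also succeed when the columns are multiplied by unknown factors in $(0,1]$, then (b) holds without the restriction $R<1/\rho$.*

The conditions on $k$ and $d$ in (a) are necessary up to constants, because otherwise no queries are needed. By (1), the zero vector achieves the factor $(1+\sqrt k)/\rho$. Alternatively, split the columns into $k$ balanced groups and choose one column uniformly from each. Weighting a chosen column $j$ by $x_j^\star$ times its group size gives an unbiased estimate of $Ux^\star$ with variance at most $\lceil d/k\rceil\|x^\star\|^2$. By Markov's inequality, this support achieves the factor $O(\sqrt{d/k}/\rho)$ with probability $2/3$.

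## 4 Conclusion

For $\alpha\ge2$ in the range of Theorem 3.8(a), the complexity of an $\alpha/\rho$ approximation on normalized designs is $\Theta(nk/\alpha^2+dk/\alpha^4)$. For $\rho<1/\sqrt2$, the infimum of the factors achievable in $O((n+d)k)$ time is $\sqrt{1+\rho^2}/\rho$. We do not determine the optimal dependence on $\delta$, or on $\epsilon$ as $\epsilon\to0$. It also remains open whether the factor $k^2$ in Theorem 3.8(c) can be removed.

## A Omitted Proofs for MSP

### A.1 Column selection and updates

*Proof of Lemma 3.1.* If $|B|=1$, return its element. Otherwise let $\hat r=r/\|r\|$. In $O(n)$ time, build an alias table that samples a coordinate $i$ with probability $\hat r_i^2$ in constant time. For an atom $a$, the sample $a(i)/\hat r_i$ has mean $\langle a,\hat r\rangle$ and second moment at most $\|a\|^2\le2$.

List the $2|B|$ atoms of $B$, and repeat entries until the length $L\le4|B|$ is a power of two. For stages $s=0,1,\dots$, put
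$$\tau_s=0.1(0.9)^s\tau,\qquad\delta_s=0.01(0.9)^s.$$
In stage $s$, estimate the mean of each surviving entry from $\lceil8/(\tau_s^2\delta_s)\rceil$ fresh samples, and keep the half with the largest estimates. When one entry remains, return its column.

Call an estimate inaccurate if its error exceeds $\tau_s/2$. By Chebyshev's inequality, this has probability at most $\delta_s$. Fix an entry with the best mean at the start of the stage. If the best surviving mean drops by more than $\tau_s$, then either this entry is inaccurate or every retained entry is inaccurate. The second event makes at least half of all estimates inaccurate, so it has probability at most $2\delta_s$ by Markov's inequality.

Hence, except with probability $3\sum_s\delta_s\le0.3$, the total loss is at most $\sum_s\tau_s\le\tau$. With linear-time median selection, the stages cost
$$O\Big(\sum_sL2^{-s}(0.9)^{-3s}\tau^{-2}\Big)=O(|B|/\tau^2),$$
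because $2(0.9)^3>1$. Finally, $|B|\le2(|B|-1)$. ∎

*Proof of Lemma 3.2.* The invariants hold initially, and a round with $c_j=0$ changes nothing. If $c_j>0$, then
$$\|\tilde b-z'\|^2=\|r\|^2-\langle a,r\rangle^2+\tfrac14\langle a,r\rangle^2\|a\|^2\le(1-c_j^2/2)\|r\|^2<\|\tilde b\|^2.$$
It follows that $z'\ne0$ and $\langle\tilde b,z'\rangle>0$, so the rescaling keeps all weights nonnegative. The rescaling projects $\tilde b$ onto the line through $z'$. It therefore restores orthogonality and does not increase the error. The new residual is nonzero because its last coordinate is negative.

For (2), orthogonality gives
$$\|r\|^2=\langle r,\tilde b\rangle\le\langle r,\tilde y\rangle+\|r\|F(y)\le\|r\|\Big(\sum_j|y_j|c_j+F(y)\Big).\qquad∎$$

### A.2 Reduction to $k$ columns

*Proof of Lemma 3.3.* Write $z=\sum_{i=1}^sw_ia_{j_i,\sigma_i}$, discarding zero weights. Put $W=\sum_iw_i$ and $\mu=\sum_iw_i\sigma_iu_{j_i}$. Then
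$$\|\tilde b-z\|^2=\|b-\mu\|^2+W^2/k.$$
If $s\le k$, return the coefficients of $\mu$.

Otherwise, place intervals of lengths $w_1,\dots,w_s$ consecutively in $[0,W]$, and cut $[0,W]$ into $k$ equal pieces. For piece $h$, let $X_h=(W/k)\sigma_iu_{j_i}$, where $i$ is drawn with probability proportional to its overlap with that piece. The means $\mu_h=\mathbb EX_h$ sum to $\mu$. For every fixed vector $e$,
$$\mathbb E\|e+\mu_h-X_h\|^2=\|e\|^2+\mathbb E\|X_h-\mu_h\|^2\le\|e\|^2+W^2/k^2.$$

Start with $e=b-\mu$. For $h=1,\dots,k$, replace $e$ by the shortest vector $e+\mu_h-X_h$ among the possible values of $X_h$. The chosen values sum to $Ux$ for a $k$-sparse $x$, and the final $e$ equals $b-Ux$. The squared error increases by at most $W^2/k$ in total. There are at most $s+k\le2s$ overlaps, and each takes $O(n)$ time. ∎

### A.3 Expected progress under multiscale sampling

*Proof of Lemma 3.4.* Let $Z=\min\{q_j,1/\Lambda\}$ for the selected column $j$. Suppose that the scale is $v$ and that $B$ contains a column $i$ with $c_i^2\ge v$. By Lemma 3.1, with conditional probability at least $1/2$ we have $c_j\ge c_i-\sqrt v/2\ge c_i/2$. Consequently,
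$$\mathbb E[Z\mid v,B]\ge\tfrac18\min\{q_i,1/\Lambda\}.\tag{4}$$

The columns of $\operatorname{supp}(y)$ with $q_i\le v_0$ contribute at most $\epsilon^2/2$ to (3). Call each remaining column of the support *light* if $q_i\le1/\Lambda$, and *heavy* otherwise. One of these two classes contributes at least $\epsilon^2/4$. In both cases below we use $q_i\le c_i^2\le2$.

*Light case.* With probability at least $1/2$, the scale is $v_0$, and then $|B|\ge d/k$. At this scale, a fixed set of $s\le k$ columns meets $B$ with probability at least $1-e^{-s/k}\ge s/(2k)$. Apply this to the set of light columns with $q_i>u$, and integrate over $u\ge0$. With an empty maximum equal to zero, we obtain
$$\mathbb E\Big[\max_{i\in B,\ i\text{ light}}q_i\ \Big|\ v=v_0\Big]\ge\frac1{2k}\sum_{i\text{ light}}q_i\ge\frac{\epsilon^2}{8k}.$$
Every light column has $c_i^2\ge v_0$. Thus (4) gives $\mathbb EZ\ge\epsilon^2/(128k)$.

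*Heavy case.* The intervals $(v,2v]$ for $v\in\mathcal V$ cover $(1/\Lambda,2]$. Let $N_v$ count the heavy columns with $c_i^2\in(v,2v]$. Then $\sum_v2vN_v\ge\epsilon^2/4$. At scale $v$, the list $B$ contains one of these $N_v$ columns with probability at least $1-\exp(-2vN_v/\epsilon^2)$. Since $1-e^{-u}$ is subadditive on $u\ge0$, these probabilities sum to at least $1-e^{-1/4}>1/5$. Each $v\in\mathcal V$ is chosen with probability at least $1/(2\ell)$, so (4) gives
$$\mathbb EZ\ge\frac1{2\ell}\cdot\frac15\cdot\frac1{8\Lambda}=\frac1{80\ell\Lambda}.$$

Both bounds are at least $1/(128m)$. ∎

### A.4 Residual bound for a fixed comparison vector

*Proof of Lemma 3.5.* By Lemma 3.3, it suffices to bound the final value of $\|r\|$. For $y=0$, the claim follows from $\|r\|\le\|b\|$. For $y\ne0$, we must show that the final state is active with probability at most $\delta$.

Let $Z_t=\min\{q_j,1/\Lambda\}$ if round $t$ starts in an active state and selects $j$. Otherwise let $Z_t=1/\Lambda$. In either case, the conditional mean of $Z_t$ given the past is at least $1/(128m)$. Since $e^{-u}\le1-u/2$ on $[0,1]$, iterated conditioning over the $T=768m$ rounds gives
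$$\mathbb E\exp\Big(-\Lambda\sum_{t=1}^TZ_t\Big)\le\exp\Big(-\frac{T\Lambda}{256m}\Big)=e^{-3\Lambda}.\tag{5}$$

Suppose the final state is active. Since $\|r\|$ never increases, all earlier states are active as well. Consider a round that selects $j$. By Lemma 3.2 and $F(y)\ge0$, the new gap $D^+$ satisfies $0<D^+\le\sqrt{1-c_j^2/2}\,D$. Hence
$$\phi^+\ge\frac\phi{1-c_j^2/2}\ge\phi+\frac{q_j}2.$$
The final potential is less than one, so $\sum_tZ_t<2$. By (5) and Markov's inequality, this event has probability at most $e^{2\Lambda}e^{-3\Lambda}\le\delta$. ∎

### A.5 Unknown norms and sparse inputs

*Proof of Corollary 3.7.* For the first bound, normalize the nonzero columns and apply Theorem 3.6, using $(n+d)k\le2nd$.

For the second bound, normalize, always use the scale $v_0$, and select the best column of $B$ exactly. Since $q_i\le2$, the light case of Lemma 3.4 applies with the truncation level $1/\Lambda$ replaced by $2$. It gives $\mathbb Eq_j\ge\epsilon^2/(128k)$. The argument of Appendix A.4, with $\Lambda$ replaced by $1/2$, bounds the failure probability after $T$ rounds by $\exp(1-T\epsilon^2/(512k))$. This is at most $1/2$ for some $T=O(k)$.

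Store $z$ as a scalar times a vector, together with $\|z\|^2$ and $\langle\tilde b,z\rangle$. Evaluating or adding an atom of column $j$ then costs $O(1+\operatorname{nnz}(u_j))$. The same charge per atom, plus $O(n)$, covers the rounding. Indeed, a piece contained in one interval leaves $e$ unchanged, and each interval meets at most two of the other pieces.

A run samples $O(d)$ uniform columns, so its expected cost is $O(\operatorname{nnz}(A)+n+d)$. Perform $O(\Lambda)$ runs and keep the smallest residual. ∎

## B Query Hardness of Approximation

We hide useful columns among decoys and show that few of them can be found. Each construction is a distribution over valid instances. By averaging over the algorithm's random choices, it suffices to consider a deterministic algorithm that succeeds with probability at least $2/3$ over this distribution. We may assume that it never repeats a query.

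### B.1 Adaptive search

Let $(\omega_\nu)$ be finitely many random variables with finite ranges, and let $t\ge1$ be an integer. A deterministic procedure adaptively tests events $\omega_\nu\in E$, where $\nu$ is not yet *exposed*. A positive answer exposes $\nu$ and reveals $\omega_\nu$. The procedure has a fixed finite collection of tokens with nonnegative weights, and it spends one unused token before each test.

**Lemma B.1.** *Suppose that each tested event has probability at most the weight of its token, even after conditioning on the values of any set of fewer than $t$ other variables. If the total token weight is at most $t/30$, then the probability of at least $t$ exposures is less than $1/10$.*

*Proof.* Fix a set $P$ of $t$ tokens. Simulate the procedure, answering every test paid from outside $P$ negatively without inspecting the variables. Answer tests paid from $P$ truthfully. Abort if one of these is negative or if the procedure is undefined on the simulated history.

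The simulation depends only on the values exposed so far. Hence the probability that it obtains $t$ positive answers is at most the product of the weights in $P$. If the first $t$ positive tests of the real run use exactly the tokens in $P$, then the simulation reproduces that run up to this point. Summing over $P$ bounds the required probability by $(t/30)^t/t!\le(e/30)^t<1/10$. ∎

### B.2 Hidden columns

Assume $n\ge124k$. Reserve the first $k$ rows as *response rows*, another $\lfloor n/3\rfloor$ as *gadget rows*, and another $\lfloor n/3\rfloor$ as *decoy rows*. Note that $\lfloor n/3\rfloor-k\ge n/4$.

Fix a $g\times g$ matrix $\Gamma$ with unit columns and a positive integer $M$ with $Mg\le k$. Split $[d]$ into $M$ blocks, each of size at least $\lfloor d/M\rfloor$. In each block, choose $g$ *planted* columns uniformly at random. Assign disjoint ordered sets of $g$ gadget rows to the blocks uniformly at random.

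The vectors $w_j\in\mathbb R^n$ of the planted columns in a block form a copy of $\Gamma$ on the assigned rows. Every other column is a *decoy* and has $w_j=e_{\pi_j}$ for a decoy row $\pi_j$. We complete the design in one of three ways, with all separate random choices independent.

- **Model I.** The rows $\pi_j$ are independent and uniform. For a fixed vector $\beta$ supported on the response rows, $u_j=(\beta+w_j)/\sqrt{1+\|\beta\|^2}$.
- **Model II.** The rows $\pi_j$ are independent and uniform, and $\psi$ is a uniform permutation of $[M]$. A planted column of block $\nu$ is $(e_{\psi(\nu)}+w_j)/\sqrt2$. A decoy is $w_j$.
- **Model III.** The blocks receive distinct uniformly random decoy rows $\pi(\nu)$, and $\pi_j=\pi(\nu)$ throughout block $\nu$. Every column of block $\nu$ is $(e_\nu+w_j)/\sqrt2$.

All columns have unit norm. A support *finds* a block if it contains a planted column of that block.

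**Lemma B.2.** *Let $p=2k/d$ and $1\le t\le\lceil M/2\rceil$, and define*
$$\Delta=pk+\frac{p(4g+120)Q}{n}+\begin{cases}0&\text{in Model I},\\2pQ/M&\text{in Model II},\\4Q/n&\text{in Model III}.\end{cases}$$
*If $\Delta\le t/30$, a deterministic algorithm that makes $Q$ queries and outputs at most $k$ columns finds at least $t$ blocks with probability at most $1/5$.*

*Proof.* Let $\omega_\nu$ record the planted columns and gadget rows of block $\nu$. It also records $\psi(\nu)$ in Model II and $\pi(\nu)$ in Model III. Given the records of fewer than $t$ other blocks, the components of $\omega_\nu$ remain independent and satisfy the following bounds.

- A fixed column is planted with probability at most $g/\lfloor d/M\rfloor\le p$.
- A fixed gadget row is assigned to $\nu$ with probability at most $4g/n$.
- A fixed value of $\psi(\nu)$ has probability at most $1/(M-t+1)\le2/M$.
- A fixed value of $\pi(\nu)$ has probability at most $4/n$.

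*Models I and II.* Draw $\pi_j$ also for the planted columns, where it is unused. Call a query $(i,j)$ a *strike* if $i=\pi_j$, and put $s=\lfloor120Q/n\rfloor+1$.

First condition on all $\omega_\nu$. A query in a decoy row of a column with unknown $\pi_j$ can be answered by testing whether $\pi_j=i$, using a token of weight $4/n$. By Lemma B.1, the probability of at least $s$ strikes is less than $1/10$.

Now condition instead on all $\pi_j$, and stop the algorithm just before its $s$th strike. Let $U^0$ be the design in which every column is a decoy. Answer a query $(i,j)$ in an unexposed block $\nu$ by testing whether $U_{ij}\ne U^0_{ij}$. A negative answer determines the entry, and a positive answer determines the whole block.

For a strike, a difference requires $j$ to be planted, so a token of weight $p$ suffices. We need $s-1\le120Q/n$ such tokens. For any other query, a difference also requires $i$ to be a gadget row of $\nu$ or, in Model II, to equal $\psi(\nu)$. These queries use at most $Q$ tokens, each of weight $4pg/n$ in Model I and $4pg/n+2p/M$ in Model II.

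Finally, test whether each output column in an unexposed block is planted, using at most $k$ tokens of weight $p$. Every block found by the output is now exposed. The total weight is at most $\Delta$, so Lemma B.1 bounds the probability of $t$ exposures by $1/10$. Adding the probability of stopping proves the claim.

*Model III.* Let column $j$ of $U^0$ be $e_\nu/\sqrt2$ for $j$ in block $\nu$. Use the same comparison tests and output tests, without stopping. A token of weight $4pg/n+4/n$ suffices for every query, so Lemma B.1 applies directly. ∎

### B.3 The trade-off between queries and approximation

For $0<\lambda\le1$, define
$$\Gamma_\lambda=\begin{pmatrix}\lambda/\sqrt2&\lambda/\sqrt2\\\sqrt{1-\lambda^2/2}&-\sqrt{1-\lambda^2/2}\end{pmatrix}.$$
Its columns have unit norm. Its Gram matrix has eigenvalue $\lambda^2$ on $(1,1)$ and eigenvalue $2-\lambda^2\ge\lambda^2$ on $(1,-1)$.

*Proof of Theorem 3.8(a).* Set $h=\lceil4\alpha^2\rceil$, $g=2h\le10\alpha^2$, and $M=\lfloor k/g\rfloor\ge k/(20\alpha^2)$. Let $\Gamma$ be the direct sum of $h$ copies of $\Gamma_\lambda$ with $\lambda=\sqrt2\rho$. Use Model II or III with $b=M^{-1/2}\sum_{\nu=1}^Me_\nu$.

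We first check regularity. An independent support contains no repeated decoy, so its decoys use distinct decoy rows. Restricted to the gadget and decoy rows, its Gram matrix therefore has all eigenvalues at least $\lambda^2/2=\rho^2$. The projection $P_b^\perp$ leaves these rows unchanged. Hence $\bar\rho_k(U,b)\ge\rho$.

Give every planted column the coefficient $\sqrt2/(g\sqrt M)$. This fits the response rows exactly and leaves squared residual $\lambda^2/g=\rho^2/h$. An $\alpha/\rho$ approximation must therefore have squared residual at most $\alpha^2/h\le1/4$.

Suppose that a support does not find block $\nu$. In Model II, row $\psi(\nu)$ contributes $1/M$ to its squared residual. In Model III, rows $\nu$ and $\pi(\nu)$ receive the same fitted value $u$, and they contribute $(M^{-1/2}-u)^2+u^2\ge1/(2M)$. These rows are different for different blocks. A successful support thus finds at least $t=\lceil M/2\rceil$ blocks, and Lemma B.2 forces $\Delta>M/60$ in both models.

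For a sufficiently large absolute constant $C$, the hypotheses imply
$$pk\le M/120,\qquad(4g+120)/n\le1/M,\qquad p(4g+120)\le1.$$
In Model II we obtain $3pQ/M>M/120$, and hence
$$Q>\frac{M^2d}{720k}=\Omega(dk/\alpha^4).$$
In Model III we obtain $5Q/n>M/120$, and hence $Q>nM/600=\Omega(nk/\alpha^2)$. Both bounds apply to the same algorithm, which proves the claim after enlarging $C$. ∎

### B.4 Thresholds and unknown norms

The remaining instances use Model I with $b=e_1$. Up to scaling, their columns have the form $\xi e_1+v_j$ with $v_j\perp e_1$. Let $V=[v_1,\dots,v_d]$, and delete repeated columns from any support under consideration. In each construction, $V_S$ then has full column rank for $|S|\le k$. Minimizing $(1-\xi\mathbf1^\top x)^2+\|Vx\|^2$ first over the scale of $x$ gives
$$f(U,b,S)^2=\frac1{1+\xi^2\kappa(S)},\qquad\kappa(S)=\max_{x\ne0,\ \operatorname{supp}(x)\subseteq S}\frac{(\mathbf1^\top x)^2}{\|Vx\|^2},\tag{6}$$
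with $\kappa(\varnothing)=0$. Since $\kappa(S)=\mathbf1^\top(V_S^\top V_S)^{-1}\mathbf1$, it is additive over mutually orthogonal groups of columns of $V$.

*Proof of Theorem 3.8(b).* Fix $\lambda\in(\rho,1/R)$ and $\eta\in(0,1/8]$ with $R^2(\lambda^2+2\eta)<1$. Take $\Gamma=\Gamma_\lambda$, $M=\lfloor k/2\rfloor$, $\xi=k^{-1/4}$, and $\beta=\xi e_1$. As in part (a), the regularity is at least $\lambda/\sqrt{1+\xi^2}$, which exceeds $\rho$ for large $k$.

A complete planted pair contributes $2/\lambda^2$ to $\kappa$, and any other column contributes one. The planted support therefore has $\kappa\ge(k-1)/\lambda^2$. A support that finds fewer than $t=\lceil\eta k\rceil$ blocks has $\kappa\le k+2\eta k/\lambda^2$. By (6), its squared approximation factor is at least
$$\frac{1+\xi^2(k-1)/\lambda^2}{1+\xi^2k(1+2\eta/\lambda^2)}\longrightarrow\frac1{\lambda^2+2\eta}>R^2\qquad(k\to\infty).$$
For large $k$, Lemma B.2 thus forces $(2k/d)(k+128Q/n)>\eta k/30$. When $d\ge120k/\eta$, this gives $Q=\Omega(\eta nd)$. ∎

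*Proof of Theorem 3.8(c).* Fix $\gamma\in(\rho^2,1/2]$ with $1+1/\gamma>R^2$. Take $M=1$, $g=k$, $\xi=k^{-1/4}$, and
$$\Gamma=\sqrt{\frac k{k-1}}\Big(I_k-\frac{\mathbf1\mathbf1^\top}k\Big),\qquad\beta=\xi e_1+\sqrt{\gamma/k}\,e_2.$$

Let $x$ be supported on at most $k$ distinct columns. Let $X$ be the sum of its planted coefficients and $Y$ the sum of its decoy coefficients. Then
$$\|Vx\|^2\ge\|x\|^2-\frac{X^2}k+\frac{\gamma(X+Y)^2}k,\qquad\|x\|^2\ge\frac{(|X|+|Y|)^2}k.\tag{7}$$
It follows that
$$\begin{aligned}k\big(\|Vx\|^2-\gamma\|x\|^2\big)&\ge(1-\gamma)(|X|+|Y|)^2-X^2+\gamma(|X|-|Y|)^2\\&=Y^2+2(1-2\gamma)|XY|\ge0.\end{aligned}$$
The squared regularity is therefore at least $\gamma/(1+\xi^2+\gamma/k)$, which exceeds $\rho^2$ for large $k$.

Since $\Gamma\mathbf1=0$, the planted support has $\kappa\ge k/\gamma$. For a support of decoys, (7) with $X=0$ gives $\kappa\le k/(1+\gamma)$. By (6), its squared approximation factor is at least
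$$\frac{1+\sqrt k/\gamma}{1+\sqrt k/(1+\gamma)}\longrightarrow1+\frac1\gamma>R^2.$$
For large $k$, a successful support must contain a planted column. Lemma B.2 with $t=1$ forces $(2k/d)(k+(4k+120)Q/n)>1/30$. When $d\ge120k^2$, this gives $Q=\Omega(nd/k^2)$. ∎

*Proof of Theorem 3.8(d).* Use the random layout of part (b) with $\lambda=\xi=1$. Present a planted column as $(e_1+w_j)/\sqrt{k+1}$ and a decoy as $(e_1+\sqrt k\,e_{\pi_j})/\sqrt{k+1}$. All norms are at most one, and the normalized design has regularity at least $1/\sqrt2$. Planted columns and decoys still agree on the response rows, so the proof of Lemma B.2 for Model I applies unchanged.

In (6), a planted column now contributes one to $\kappa$, and a decoy contributes $1/k$. Hence $(f^\star)^2\le1/k$. Put $\eta=1/(8R^2)$. A support that finds fewer than $\lceil\eta k\rceil$ blocks has squared residual at least $1/(2+2\eta k)$, which exceeds $R^2/k$ for large $k$. The final calculation of part (b) gives $Q=\Omega(\eta nd)$. ∎
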